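\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\title{On the Features That Adam Learns by Forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
What does the Adam optimizer gain from its short memory? Reddi and colleagues showed that forgetting makes Adam fail on convex problems, but Akrout and Tweed suggested that it might help in a neural network. Here we prove that it does, for labels that depend on a few hidden directions of a $d$-dimensional Gaussian input. A two-layer network with orthonormalized weights, grown one unit at a time by unmodified Adam on the squared loss, finds the whole hidden subspace from $d\,\mathrm{polylog}(d)$ samples. It does so for every model whose generative leap exponent is at most two. That class contains all polynomials and ReLU networks in the hidden coordinates, and outside it no low-degree method succeeds with so few samples. With the same network and settings, stochastic gradient descent, AMSGrad, and long-memory Adam find nothing once the information exponent exceeds two.
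\end{abstract}

\section{Introduction}

Reddi et al.\ \cite{reddi} traced the failures of Kingma and Ba's Adam \cite{kingma} in convex optimization to its short memory for squared gradients, and they proposed AMSGrad, whose memory is long. Akrout and Tweed \cite{akrout}, after repairing a lemma in Adam's original analysis, argued that the convex setting may hide Adam's merits, and that in a network forgetting could be an asset. We will show that it gives Adam a very general ability to learn features. A short memory applies a nonlinear function to the network's error. The error depends on the features already learned, and so Adam can use each feature to expose further ones that the labels alone do not reveal.

Our task is the \textit{Gaussian multi-index model}. The input is $x\sim N(0,I_d)$, and the label $y$ depends on $x$ only through $\zeta\triangleq U^\top x$, where the unknown matrix $U$ has $r$ orthonormal columns. The law of $(\zeta,y)$ is unknown too. It stays fixed as $d$ grows, and $\E\exp(|y|^c)<\infty$ for some $c>0$. Because Adam works element-wise, we assume that the rows of $U$ have norm at most $d^{-1/2}\log d$. This holds with high probability for a random subspace, and hence for any subspace after one random rotation of the inputs.

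\medskip
\noindent\textbf{Leap condition.} \textit{For every subspace $K\subsetneq\R^r$, if $\zeta_K$ and $\zeta'$ are the components of $\zeta$ in $K$ and $K^\perp$, then
\[
\E[\zeta'\mid y,\zeta_K]\quad\text{and}\quad \E[\zeta'\zeta'^\top-I_{K^\perp}\mid y,\zeta_K]
\]
are not both almost surely zero.}
\medskip

In the terms of Damian, Lee, and Bruna \cite{leap}, the \textit{generative leap exponent} is at most two. They showed that when it is larger, low-degree polynomial methods need roughly $d^{3/2}$ samples or more. With $r$ taken as small as possible, the condition holds when $y$ is any polynomial in $\zeta$ or any bias-free ReLU network of any depth (see the Appendix), and by \cite{leap} also for ReLU networks with biases. Another example is $y=\zeta_1\,\mathrm{sign}(\zeta_2\zeta_3)$. Here the label is independent of $(\zeta_2,\zeta_3)$, and those coordinates show up in second moments only after $\zeta_1$ has been found.

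Our network has weight vectors $w^1,\dots,w^n$. It orthonormalizes them by Gram--Schmidt into $q_1,\dots,q_n$ and computes the features $z_l\triangleq q_l\cdot x$. Its activation $\sigma$ is smooth with bounded derivatives of all positive orders, and $\sigma(0)=0$, $\sigma'(0)=1$, $\sigma''(0)\ne0$. Twice the GELU or SiLU function will do. We write $\sigma_\gamma(t)\triangleq\sigma(\gamma t)/\gamma$. Units are added one at a time, as in \cite{fahlman}, and each is trained by ordinary Adam under a random output layer (Algorithm~\ref{alg}).

\begin{algorithm}
\caption{Growing a network with Adam}\label{alg}
\begin{algorithmic}[1]
\Require $\eta,\epsilon,\Gamma,a_0>0$; $\beta_1,\beta_2\in[0,1)$; width $n$; duration $T$.
\For{stage $j=1$ to $n$}
\State Draw independently $b,\theta_1,\dots,\theta_{j-1}\sim N(0,1)$, $a\sim N(0,a_0^2)$, $\log(1/\gamma)\sim\mathrm{Unif}[\Gamma,2\Gamma]$
\State Let $N(x)=b+\sum_{l<j}\theta_l\,\sigma_\gamma(z_l)+\epsilon a\,\sigma_\gamma(z_j)$
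\State Draw $w^j$ uniformly from the unit sphere, and set $m_0=v_0=0$
\For{$t=1$ to $T$}
\State $g_t=\nabla_{w^j}\frac12(y_t-N(x_t))^2$, for a fresh sample $(x_t,y_t)$
\State $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$, \quad $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$
\State $\widehat m_t=m_t/(1-\beta_1^t)$, \quad $\widehat v_t=v_t/(1-\beta_2^t)$
\State $w^j\gets w^j-\eta\,\widehat m_t/(\sqrt{\widehat v_t}+\epsilon)$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

We will prove (Result~\ref{res:main}) that under the leap condition, the span of the $q_l$ nearly contains the hidden subspace when
\begin{equation}\label{eq:settings}
\eta=\frac1{d\log^\kappa d},\qquad T=\Big\lceil\frac{\log^2d}{\eta}\Big\rceil,\qquad 0<\epsilon\le e^{-4\Gamma},
\end{equation}
and $\kappa,\Gamma$ are large constants. Any $\beta_1^2<\beta_2$ is allowed, including the defaults $0.9$ and $0.999$. The constant $a_0$ is arbitrary, so the gradients may be much larger than $\epsilon$.

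Within stage $j$ we write $w=w^j$, $q=q_j$, $Q=(q_1,\dots,q_j)$, and $z=Q^\top x$. Let $P$ project onto the orthogonal complement of $q_1,\dots,q_{j-1}$, and put $\bar w\triangleq Pw$ and $\rho\triangleq\|\bar w\|$, so that $q=\bar w/\rho$. From now on we divide all gradients by $-\epsilon$. Then
\begin{equation}\label{eq:grad}
g=\frac R\rho\,(I-QQ^\top)x,\qquad R\triangleq a\,(y-N)\,\sigma'(\gamma z_j),
\end{equation}
and Adam's update is $w_t=w_{t-1}+\eta\Delta_t$, where $\Delta_t\triangleq\widehat m_t/(\sqrt{\widehat v_t}+1)$.

Throughout, $d$ is large, $C$ and $c$ are positive constants independent of $d$, and $\xi$ is a standard normal variable. The symbol $L$ stands for a bound $C\log^Cd$ whose exponent does not depend on $\kappa$. An event holds \textit{with overwhelming probability} (w.o.p.) if its failure probability is below every power of $1/d$. We apply Azuma's inequality to increments that are bounded w.o.p.\ by first truncating them. Their second moments are polynomial in $d$, so the effect on their means is negligible.

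\section{Failure of long-memory optimizers}

Say that an optimizer has \textit{long memory} if its update is $w_t=w_{t-1}+\eta\,h_t\odot m_t$, where the vector $h_t$ is known at time $t$ and, for every element $i$,
\begin{equation}\label{eq:long}
|h_{0,i}|+\sum_{t=1}^T|h_{t,i}-h_{t-1,i}|\le C\log T .
\end{equation}
Stochastic gradient descent (SGD), with or without momentum, has constant $h_t$. AMSGrad has monotone $h_t$. Adam itself satisfies \eqref{eq:long} if $1-\beta_2\le1/T$. In that case $\widehat v_t\ge(1-2/t)\widehat v_{t-1}$, so $1/(\sqrt{\widehat v_t}+1)$ rises by at most $2/t$ in step $t$.

The \textit{information exponent} is the lowest positive degree in the Hermite expansion of $\varphi(\zeta)\triangleq\E[y\mid\zeta]$. It is $3$ in the example above, and it can be arbitrarily large for polynomials. The following adapts the lower bound for SGD of Ben Arous et al.\ \cite{benarous}.

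\begin{result}\label{res:long}
Suppose the information exponent is at least $k\ge3$, and Algorithm~\ref{alg} uses a long-memory optimizer, with $\epsilon\le1$. There is a constant $\kappa'$ such that if $d\le T\le d^{k-1}$ and $\eta\le(Td)^{-1/2}\log^{-\kappa'}d$, then w.o.p.\ $\|U^\top q_j\|\le d^{-1/2}\log d$ for every unit $j$ at every step.
\end{result}

\begin{proof}
Fix a stage, and stop when the claimed bound or the bound $\rho\ge1/2$ first fails. Until then the elements of $g_t$ and $m_t$ are at most $L$ w.o.p. Since $m_t=g_t-\frac{\beta_1}{1-\beta_1}(m_t-m_{t-1})$, summation by parts and \eqref{eq:long} give
\begin{equation}\label{eq:parts}
\Big\|w_t-w_0-\eta\sum_{s\le t}h_{s-1}\odot g_s\Big\|\le L\eta\sqrt d .
\end{equation}
Let $e$ be a unit vector orthogonal to the columns of $Q$, and let $\varphi_l$ be the degree-$l$ Hermite component of $\varphi$, viewed as a function of $x$. The output $N$ is a function of $z$, which is independent of $e\cdot x$. So Gaussian integration by parts gives
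\[
|\E[e\cdot g]|=\frac{|a|}\rho\,\Big|\sum_{l\ge k}\E[\partial_e\varphi_l\;\sigma'(\gamma z_j)]\Big|
\le L\sum_{l\ge k}\sqrt l\,\|U^\top q\|^{l-1}\le Ld^{-(k-1)/2}.
\]
Here we used that $\partial_e\varphi_l$ has pure degree $l-1$ in $\zeta$ and norm at most $\sqrt l\,\|\varphi\|_2$.

The conditional means of the terms in \eqref{eq:parts} therefore add up to a vector of norm at most $L\eta Td^{-(k-1)/2}\le L\eta\sqrt T$. By Azuma's inequality, the martingale part is at most $L\eta\sqrt T$ along any fixed unit vector. For large $\kappa'$, it follows that $w_t-w_0$ is $o(d^{-1/2})$ along every coordinate axis and every column of $PU$. Initially $\rho=1-o(1)$ and $\|U^\top Pw_0\|\le\frac12d^{-1/2}\log d$ w.o.p., so we never stop.
\end{proof}

The settings \eqref{eq:settings} meet these conditions when $\kappa$ is large.

\section{Learning with a short memory}

Now fix $\beta_1^2<\beta_2<1$ and assume \eqref{eq:settings}, so that $\epsilon\le\gamma^2$. We consider one stage $j\le n$, conditioned on the earlier ones. Call a vector \textit{spread} if its elements are at most $d^{-1/2}$ times a power of $\log d$. We assume that $q_1,\dots,q_{j-1}$ are spread, and will show that $q_j$ ends up spread as well.

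Let $A\triangleq Q^\top U$. Let $\bar A$ and $\bar z$ be the first $j-1$ rows of $A$ and $z$, and put $B\triangleq(I-\bar A^\top\bar A)^{1/2}$. Then $\|B\|=\|PU\|$ measures what is still to be learned. By polar decomposition, $PU=VB$, where $V$ has $r$ orthonormal columns in the range of $P$. We track the new unit through $p\triangleq V^\top q$. The last row of $A$ is $Bp$.

Given $(\zeta,y)$, the features have law $z\sim N(A\zeta,I-AA^\top)$. This defines an expectation $\E_A$ for every matrix with $\|A\|\le1$. A \textit{test function} is a function $H(\zeta,y,z)$ that is polynomially bounded along with its $z$-derivatives. Differentiating in the Gaussian mean and covariance shows that the gradient with respect to row $l$ of $A$ is
\begin{equation}\label{eq:price}
\nabla_{A_l}\E_AH=\E_A[\D\,\partial_lH],\qquad \D\triangleq\zeta-A^\top\nabla_z,\quad \partial_l\triangleq\partial/\partial z_l .
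\end{equation}
So each derivative in $A$ costs two derivatives of $H$, uniformly on the convex set $\|A\|\le1$.

Write $\pi\triangleq(b,\theta,a)$. We call the draw $(\pi,\gamma)$ \textit{tame}, with constant $C_0$, if $\|\pi\|\le C_0$ and
\[
\Pr\nolimits_A(|R|\le1/C_0)\le\beta_2^{12}/3\quad\text{whenever }\|p\|\le1 .
\]

Let $G(w)$ be the mean of Adam's step when it is fed an infinite past of independent gradients, all taken at $w$. This is, up to sign, the Adam vector field of Dereich and Jentzen \cite{dereich}. To compute it, let $\nu$ be the law of $S^2/(2\xi^2)$, with $S$ an independent standard exponential variable. Then $\int e^{-\lambda v}\nu(d\lambda)=\E e^{-S\sqrt v}=1/(\sqrt v+1)$. For functions $J$ and $\phi$ of $\lambda$, define
\begin{equation}\label{eq:bracket}
[J;\phi]\triangleq\int\sum_{k\ge0}(1-\beta_1)\beta_1^k\,J(\lambda_k)\prod_{l\ne k}\phi(\lambda_l)\;\nu(d\lambda),
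\qquad\lambda_k\triangleq(1-\beta_2)\beta_2^k\lambda .
\end{equation}
By independence, element $i$ of $G$ is $G_i=[\E\,g_ie^{-\lambda g_i^2};\,\E\,e^{-\lambda g_i^2}]$. Finally, put $\tau_\lambda(t)\triangleq t(1+2\lambda t^2)^{-3/2}$ and
\begin{equation}\label{eq:F}
F(p,\rho)\triangleq\big[\E_A\D\tau_\lambda(R/\rho);\ \E_A(1+2\lambda R^2/\rho^2)^{-1/2}\big],\qquad f\triangleq BF .
\end{equation}

\begin{lemma}\label{lem:mean}
If the draw is tame, then $F$ has bounded derivatives up to order two on $\|p\|\le1$, $\rho\in[1/2,2]$. If $\rho$ is in that range and $\|\bar w\|_\infty\le d^{-2/5}$, then
\[
\big\|G(w)-\big(Vf-(p\cdot f)\,q\big)\big\|\le Cd^{-4/5}.
\]
\end{lemma}

\begin{proof}
Write $((I-QQ^\top)x)_i=s_i\xi$, where $s_i=1-O(d^{-4/5})$. The variable $\xi$ acts as one more feature, orthogonal to the others. It adds to $A$ a row $\alpha_i$, where $s_i\alpha_i$ is row $i$ of $(I-QQ^\top)U$. Thus $\|\alpha_i\|\le Cd^{-2/5}$ and $\sum_i\|\alpha_i\|^2\le2r$.

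Negating $\xi$ negates $\alpha_i$, so $\E g_ie^{-\lambda g_i^2}$ is odd in $\alpha_i$ and $\E e^{-\lambda g_i^2}$ is even. At $\alpha_i=0$, $\xi$ is independent of everything else, and
\[
\E\,\partial_\xi\big(t\xi e^{-\lambda t^2\xi^2}\big)=\tau_\lambda(t),\qquad \E\,e^{-\lambda t^2\xi^2}=(1+2\lambda t^2)^{-1/2}.
\]
We expand in $\alpha_i$ using \eqref{eq:price}, and then replace $\lambda s_i^2$ by $\lambda$, to get
\begin{align*}
\E\,g_ie^{-\lambda g_i^2}&=s_i\alpha_i\cdot\E_A\D\tau_\lambda(R/\rho)+O\big(d^{-4/5}\|\alpha_i\|(1+\lambda)^4\big),\\
\E\,e^{-\lambda g_i^2}&=\E_A(1+2\lambda R^2/\rho^2)^{-1/2}+O\big(d^{-4/5}\lambda(1+\lambda)^3\big).
\end{align*}
The powers of $\lambda$ come from at most six derivatives of $te^{-\lambda t^2}$ and $e^{-\lambda t^2}$.

Those powers do no harm. By tameness, both expectations in the second line are at most $\beta_2^{12}$ once $\lambda$ exceeds a constant. At least $\log\lambda/\log(1/\beta_2)-C$ of the $\lambda_l$ exceed that constant. So the product in \eqref{eq:bracket}, with either expectation in each place and any three factors left out, is at most $C(1+\lambda)^{-12}$. Exchanging the factors one at a time, and using $\sum_l\lambda_l=\lambda$, we find
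\[
G_i=s_i\alpha_i\cdot F+O(d^{-4/5}\|\alpha_i\|).
\]
This proves the estimate, because $(I-QQ^\top)UF=Vf-(p\cdot f)q$.

By \eqref{eq:price}, the first and second derivatives of the two arguments in \eqref{eq:F} are $O((1+\lambda)^4)$ and $O(\lambda(1+\lambda)^3)$. The same bound on the products therefore lets us differentiate $F$ twice.
\end{proof}

When the gain $\gamma$ is small, $R$ is close to $aY$, where $Y\triangleq y-b-\theta\cdot\bar z$. More exactly, \eqref{eq:grad} and $\epsilon\le\gamma^2$ give
\begin{equation}\label{eq:small}
R=aY+O(\gamma),\qquad\partial_jR=\gamma\,\sigma''(0)\,aY+O(\gamma^2),
\end{equation}
as test functions, meaning that the bounds hold for every $z$-derivative, up to polynomial factors in $(y,z)$. So Lemma~\ref{lem:mean} says that Adam drifts as SGD would if the error $aY$ were passed through the odd function
\[
\psi(t)\triangleq\big[\tau_\lambda(t);\ \E(1+2\lambda a^2Y^2)^{-1/2}\big].
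\]
We cannot choose this function, as it depends on the unknown law of the data. The next lemma shows that it nonetheless detects every dependence on $(y,\bar z)$.

\begin{lemma}\label{lem:generic}
Fix $\bar A$, and let $\Omega(y,\bar z)$ be square-integrable and not almost surely zero. Then for almost every $\pi$,
\[
\E[\Omega\,\psi(aY)]\ne0\quad\text{and}\quad\E[\Omega\,aY\psi'(aY)]\ne0 .
\]
\end{lemma}

\begin{proof}
We will twice use this fact: if $H$ is continuous and polynomially bounded on $(0,\infty)$, and $\E H(s\xi^2)=0$ for all $s>0$, then $H=0$. Indeed, the expectation is a multiple of the Laplace transform of $H(u)/\sqrt u$ at $1/(2s)$.

\smallskip
$(i)$ The function $\E[\Omega e^{i(sy+t\cdot\bar z)}]$ is continuous and not identically zero, so it is nonzero at some point with $s\ne0$. For that $s$ it is analytic in $t$, and hence nonzero at $t=-s\theta$ for almost every $\theta$. For such $\theta$, the law of $y-\theta\cdot\bar z$ weighted by $\Omega$ is a nonzero finite signed measure. It has at most one centre of symmetry, since two would make it periodic. Fix such a $\theta$, and any $b$ other than that centre.

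\smallskip
$(ii)$ Let $I(s)\triangleq\E[\Omega\,\tau_1(sY)]$. Then $I(s)=s\,\E[\xi^2H(s^2\xi^2)]$, with $H(u)=\E[\Omega Ye^{-uY^2}]$. If $I$ vanished on $(0,\infty)$ then so would $H$. By uniqueness of Laplace transforms, $\Omega Y$ would be orthogonal to every bounded function of $Y^2$, and $b$ would be a centre of symmetry. So $I\not\equiv0$, and since $I(0)=0$, also $I'\not\equiv0$. Hence neither of the bounded continuous functions
\[
\E[\Omega\,\tau_\lambda(Y)]=I(\sqrt\lambda)/\sqrt\lambda,\qquad\E[\Omega\,Y\tau_\lambda'(Y)]=I'(\sqrt\lambda)
\]
vanishes identically. Let $J$ be either one.

\smallskip
$(iii)$ Let $\phi(\lambda)=\E(1+2\lambda Y^2)^{-1/2}$, and let $Z(\lambda)$ be the integrand in \eqref{eq:bracket}. The corresponding expectation in the lemma is odd in $a$. As $\tau_\lambda(at)=a\tau_{a^2\lambda}(t)$, for $a>0$ it equals
\[
a\int Z(a^2\lambda)\,\nu(d\lambda)=\int_0^\infty e^{-s/a}\;\E Z\big(s^2/(2\xi^2)\big)\,ds .
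\]
This is analytic in $a$, so it is enough to show that it is not identically zero. If it were, then $\E Z(s^2/(2\xi^2))=0$ for all $s$, and so $Z=0$. The product $\prod_l\phi(\lambda_l)$ is at least $e^{-\lambda\E Y^2}>0$. Dividing by it, we would have
\[
\sum_{k\ge0}\beta_1^k\,(J/\phi)(\beta_2^k\lambda)=0\quad\text{for all }\lambda>0 .
\]
Subtracting $\beta_1$ times the same identity at $\beta_2\lambda$ leaves $J(\lambda)=0$, contrary to $(ii)$.
\end{proof}

Next we describe $f(p)\triangleq f(p,1)$ on the unit ball. For a symmetric matrix $M\ne0$, let $\lambda_M$ be the smallest absolute value of a nonzero eigenvalue, and put
\[
r_M\triangleq\frac{\lambda_M}{100\|M\|},\qquad\iota_M\triangleq\frac{\lambda_Mr_M^2}{100}.
\]
We say that $f$ is
\begin{itemize}
\item \textit{nearly constant} if $\|f(0)\|\ge\gamma$ and $\|f(p)-f(0)\|\le\|f(0)\|/10$ for all $p$;
\item \textit{nearly linear}, with matrix $M$, if $M$ has a positive eigenvalue, $\|f(0)\|\le\gamma\iota_M/2$, and $\|\nabla f(p)-\gamma M\|\le\gamma\iota_M/2$ for all $p$.
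\end{itemize}

\begin{lemma}\label{lem:shape}
Assume the leap condition, and let $\delta\in(0,1)$. There are a constant $C_0$ and a finite set $\mathcal M$ of matrices such that the following holds for all large $\Gamma$, uniformly in $j\le n$ and $\bar A$. The draw is tame with probability at least $1-\delta/(100n)$. If $\|B\|\ge\delta$, then with probability at least $0.35$ it is tame and $f$ is nearly constant, or nearly linear with a matrix in $\mathcal M$.
\end{lemma}

\begin{proof}
$(i)$ Averaged over $b$, $\Pr(|Y|\le s)$ is at most $s$. By Markov's inequality it is at most $\sqrt s$ except for a set of draws of probability $\sqrt s$. We may also confine $\|\pi\|$ and $1/|a|$ to a bounded range, at a small cost in probability. Then $\E_A|R-aY|\le C\gamma$ by \eqref{eq:small}. Taking $s$ small and then $\Gamma$ large proves the claim about tameness.

\smallskip
$(ii)$ For test functions $H(y,\bar z)$, define
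\[
\Lambda_1H\triangleq B\,\E_{\bar A}[\D H],\qquad\Lambda_2H\triangleq B\,\E_{\bar A}[(\D\D^\top-I)H]\,B .
\]
Put $\zeta^\perp=\zeta-\bar A^\top\bar z$. Gaussian integration by parts, given $(\zeta,y)$, shows that
\[
B\,\Lambda_1H=\E[\zeta^\perp H],\qquad B\,(\Lambda_2H)\,B=\E[(\zeta^\perp\zeta^{\perp\top}-B^2)H].
\]
The matrix $B$ is injective on its range. So if $\Lambda_1$ or $\Lambda_2$ is not identically zero, some entry of the corresponding right-hand side has the form $\E[\Omega H]$, with $\Omega$ as in Lemma~\ref{lem:generic}.

If $B\ne0$ then $\Lambda_1$ and $\Lambda_2$ are not both zero. To see this, take $K=\ker B$. Then $\zeta_K$ is almost surely the projection of $\bar A^\top\bar z$ onto $K$. If $H$ depends only on $y$ and that projection, then $\bar A^\top\nabla H$ lies in $K$ and is annihilated by $B$. Hence $\Lambda_1H=B\,\E[\zeta'H]$ and $\Lambda_2H=B\,\E[(\zeta'\zeta'^\top-I_{K^\perp})H]\,B$. By the leap condition, one of these is nonzero for some $H$.

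\smallskip
$(iii)$ Fix a value $\bar A_0$ with $\|B\|\ge\delta$, and write $h(\bar A,\pi)\triangleq\Lambda_1\psi(aY)$. For almost every $\pi_0$, the variable $aY$ has no atom at $0$. Then all triples $(\bar A,\pi,\gamma)$ near $(\bar A_0,\pi_0,0)$ are tame with a common constant, so the bounds in the proof of Lemma~\ref{lem:mean} let us take limits inside \eqref{eq:F}. The limits below are taken at this point, and are uniform in $p$.

Suppose $\Lambda_1\ne0$ at $\bar A_0$. By \eqref{eq:small}, $f(p)\to h(\bar A_0,\pi_0)$, which is nonzero for almost every $\pi_0$ by Lemma~\ref{lem:generic}. So $f$ is nearly constant in a neighbourhood of the point.

Suppose instead that $\Lambda_1=0$ at $\bar A_0$, so that $\Lambda_2\ne0$. By \eqref{eq:price}, $\Lambda_1\to0$ uniformly on bounded families of test functions. Also by \eqref{eq:price},
\[
\nabla_p\big(B\,\E_A\D\tau_\lambda(R)\big)=B\,\E_A[(\D\D^\top-I)\,\partial_j\tau_\lambda(R)]\,B .
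\]
The $p$-derivative of the second argument in \eqref{eq:F} is $O(\gamma)$, and in $\nabla f$ it is multiplied by $B\,\E_A\D\tau_\lambda(R)=o(1)$. So \eqref{eq:small} gives
\[
\gamma^{-1}\nabla f(p)\to M\triangleq\sigma''(0)\,\Lambda_2\big(aY\psi'(aY)\big).
\]
By Lemma~\ref{lem:generic}, the symmetric matrix $M$ is nonzero for almost every $\pi_0$. It is odd in $a$, so it has a positive eigenvalue with probability at least $1/2$.

Take such a $\pi_0$. At $p=0$ the feature $z_j$ is independent of everything else, and $B\,\E_A\D\tau_\lambda(R)=\Lambda_1(\E_{z_j}\tau_\lambda(R))$. Since $\Lambda_1=o(1)$ and $R-aY=O(\gamma)$, we have
\[
f(0)=h(\bar A,\pi)+o(\gamma).
\]
So in a neighbourhood of the point, $f$ is nearly linear if $\|h\|/\gamma\le\iota_M/4$, and nearly constant if $\|h\|/\gamma\ge2+20\|M\|$. Because $h$ does not depend on $\gamma$, the remaining values of $\log\gamma$ lie in an interval of bounded length. Their probability is $O(1/\Gamma)$.

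\smallskip
$(iv)$ In either case, choose a compact set of suitable $\pi_0$ with probability at least $0.4$, and cover it by finitely many of these neighbourhoods. We obtain a neighbourhood of $\bar A_0$ on which $f$ has one of the two shapes with probability at least $0.4-O(1/\Gamma)$. Finitely many such neighbourhoods cover the compact set $\{\|\bar A\|\le1,\ \|B\|\ge\delta\}$. Together with $(i)$, this proves the lemma.
\end{proof}

A new unit starts with $\|p\|$ of order $d^{-1/2}$, so we must follow Adam more precisely than that. As in the analysis of SGD in \cite{benarous2}, we need a term for the growth of the weight norm caused by noise. Put $u_t\triangleq V^\top\bar w_t=\rho_tp_t$ and $\omega\triangleq d^{-1/2}/\log^2d$.

\begin{lemma}\label{lem:track}
Suppose the draw is tame and $\kappa$ is large. There is a function $\Xi(p,\rho)$, with size and Lipschitz constant at most $L$, such that w.o.p., for all $t\le T$,
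\begin{equation}\label{eq:track}
\Big\|u_t-u_0-\eta\sum_{s<t}(I-p_sp_s^\top)f(p_s,\rho_s)\Big\|\le\omega,\qquad
\Big|\rho_t^2-1-\eta^2d\sum_{s<t}\Xi(p_s,\rho_s)\Big|\le\omega .
\end{equation}
Moreover, w.o.p.\ $\rho_t=1+o(1)$ and $\bar w_t$ is spread.
\end{lemma}

\begin{proof}
Stop when $\rho\notin[1/2,2]$ or $\|\bar w\|_\infty>d^{-2/5}$. We prove the estimates up to and including that time, and they will show that it never comes.

Let $W=\lceil\log^2d\rceil$, and let $\Phi:\R^W\to\R$ be Adam's step for one element, computed from the last $W$ gradients alone and without bias correction. For $t-2W\le s\le t-W$, let $\widetilde\Delta_t$ be the result of applying $\Phi$ to the gradients that the last $W$ samples would have given at the frozen weights $w_s$. In the Appendix we show that $\Phi$ and the elements of $\Delta_t$ are bounded, that $\nabla\Phi$ is bounded and Lipschitz, and that for any unit vector $e$ known at time $s$, w.o.p.
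\begin{equation}\label{eq:freeze}
|e\cdot\widetilde\Delta_t|\le L,\qquad|e\cdot(\Delta_t-\widetilde\Delta_t)|\le L\eta\sqrt d .
\end{equation}
Any $2W$ steps move $w$ by at most $L\eta\sqrt d\le L\sqrt\eta$, so we may ignore the first $2W$.

\smallskip
$(i)$ Take $s=t-W$. The conditional mean of $\widetilde\Delta_t$ is $G(w_s)$, up to an error below every power of $1/d$. Apply Azuma's inequality to each residue class of $t$ modulo $W$. For bounded vectors $e_t$ known at time $t-W$, every partial sum then obeys
\begin{equation}\label{eq:azuma}
\eta\,\Big|\sum_te_t\cdot\big(\Delta_t-G(w_{t-W})\big)\Big|\le L\eta\sqrt T+L\eta^2T\sqrt d\le L\sqrt\eta .
\end{equation}
By Lemma~\ref{lem:mean}, within the same error we may replace $G$ by $Vf-(p\cdot f)q$, evaluated at time $t-W$ or $t-1$. For large $\kappa$ we have $L\sqrt\eta\le\omega$. Taking $e_t$ to be a column of $V$ gives the first part of \eqref{eq:track}.

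\smallskip
$(ii)$ For the norm, we have
\[
\rho_t^2-\rho_{t-1}^2=2\eta\,\bar w_{t-W}\cdot\Delta_t+\eta^2\Big(\|P\Delta_t\|^2+2\sum_{k=1}^{W-1}P\Delta_{t-k}\cdot P\Delta_t\Big).
\]
The first term sums to $O(L\sqrt\eta)$ by \eqref{eq:azuma}, because $Vf-(p\cdot f)q$ is orthogonal to $\bar w$. In the large parentheses, \eqref{eq:freeze} lets us drop $P$ and freeze the weights at time $t-2W$, at a cost of $L\sqrt d$.

Let $\Phi_k$ be the steps that $\Phi$ produces from a sequence of independent copies of $(R/\rho)\xi$, where $\xi$ is independent of $R$. Define
\[
\Xi\triangleq\E\Phi_0^2+2\sum_{k=1}^{W-1}\E\,\Phi_{-k}\Phi_0 .
\]
We apply \eqref{eq:price} to one sample at a time, which is allowed after smoothing because $\nabla\Phi$ is Lipschitz. It shows that $\Xi$ is $L$-Lipschitz. It also shows that element $i$ contributes $\Xi+O(L(\|\alpha_i\|+1-s_i))$ to the conditional mean of the frozen parentheses, in the notation of Lemma~\ref{lem:mean}. So that mean is $d\,\Xi+O(L\sqrt d)$. The accumulated errors are $L\eta^2T\sqrt d$, and by Azuma's inequality the fluctuations are $L\eta^2d\sqrt T$. Both are at most $L\sqrt\eta$, which proves the second part of \eqref{eq:track}. Since $\eta^2dTL=o(1)$, we get $\rho_t=1+o(1)$.

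\smallskip
$(iii)$ The copies of $(R/\rho)\xi$ have independent, symmetric signs. Averaging over those signs shows that each term of $\Xi$ is nonnegative, and that $\E\Phi_0^2\ge(1-\beta_1)^2\,\E[g^2/(\sqrt v+1)^2]$, where $g$ is the latest gradient. So $\Xi\ge c$ by tameness.

Put $\mu_t=p_t\cdot f(p_t,\rho_t)/\rho_t$ and $\Pi_{s,t}=\prod_{k=s}^{t-1}(1-\eta\mu_k)$. By \eqref{eq:track}, the bounded quantity $\rho_t^2-\|u_t\|^2$ is within $L\omega$ of a sequence $X_t$ with $X_0=1-o(1)$ and
\[
X_{t+1}=(1-\eta\mu_t)^2X_t+\eta\,\big(\eta d\,\Xi+O(L\omega)\big).
\]
The last term is at least $c\eta^2d$. Therefore $\Pi_{0,t}^2+\eta^2d\sum_{s=1}^t\Pi_{s,t}^2\le C$, and by Cauchy--Schwarz, $\eta\sum_s\Pi_{s,t}$ is at most a power of $\log d$.

By \eqref{eq:azuma}, element $i$ of $\bar w_t$ is within $\omega$ of a sequence with $X'_0=\bar w_{0,i}$ and
\[
X'_{t+1}=(1-\eta\mu_t)X'_t+\eta\,\big((PUF)_i+O(\omega)\big).
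\]
The columns of $PU$ are spread, and so is $\bar w_0$ w.o.p. Solving this recursion with the bounds on $\Pi_{s,t}$ shows that $\bar w_t$ is spread. So we never stop.
\end{proof}

\begin{lemma}\label{lem:new}
Suppose the draw is tame and $f$ is nearly constant, or nearly linear with a matrix in $\mathcal M$. Then with probability $1-o(1)$, the stage ends with
\[
\|q_j-PU\chi\|=o(1)\quad\text{for some }\chi\in\R^r\text{ with }\|\chi\|\le C .
\]
These bounds are uniform in $\bar A$ and the draw.
\end{lemma}

\begin{proof}
By a \textit{path} we mean any sequence obeying \eqref{eq:track}, with $\|p_t\|\le1$, $\rho_t\in[1/2,2]$, and $\|u_0\|\le d^{-1/3}$. By Lemma~\ref{lem:track}, Adam follows a path w.o.p. By Gronwall's inequality, over any $O(1/\eta)$ steps a path stays within $o(1)$ of a solution of
\begin{equation}\label{eq:ode}
\dot p=(I-pp^\top)f(p),
\end{equation}
where each step lasts time $\eta$. Applying this on successive intervals, we see that a path eventually crosses, and cannot cross back over, any band in which \eqref{eq:ode} moves one way at a speed bounded below. We will show that with probability $1-o(1)$,
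\begin{equation}\label{eq:pos}
p_t\cdot f(p_t)\ge c\quad\text{for }T/2\le t\le T .
\end{equation}

$(i)$ Let $f$ be nearly constant, and put $e=f(0)/\|f(0)\|$. While $|e\cdot p|\le1/2$, we have $e\cdot\dot p\ge0.6\|f(0)\|$. So within $O(1/\eta)$ steps $e\cdot p$ exceeds $0.4$ for good, and then $p\cdot f\ge0.3\gamma$.

\smallskip
$(ii)$ Let $f$ be nearly linear, so that $\|f(p)-\gamma Mp\|\le\gamma\iota_M$ and \eqref{eq:ode} is a perturbation of Oja's flow \cite{oja}. Let $p^+$ and $p^-$ be the components of $p$ in the positive and negative eigenspaces of $M$. Then
\begin{align*}
\frac1{2\gamma}\frac d{dt}\|p^+\|^2&\ge\lambda_M\|p^+\|^2(1-\|p^+\|^2)-\iota_M,\\
\frac1{2\gamma}\frac d{dt}\|p^-\|^2&\le-\lambda_M\|p^-\|^2(1-\|p^-\|^2)+\iota_M .
\end{align*}
So every path keeps $\|p^-\|\le r_M$. If $\|p^+\|$ ever exceeds $r_M$, then within $O(1/\eta)$ steps $\|p^+\|^2$ exceeds $1/2$ for good, and then $p\cdot f\ge\gamma\lambda_M/4$. Thus \eqref{eq:pos} can fail only on a \textit{stuck} path, one with $\|p_t^+\|\le r_M$ for all $t\le T/4$.

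\smallskip
$(iii)$ To rule these out we compare two paths, following Jin et al.\ \cite{jin}. Suppose two stuck paths have initial values $u_0,u_0'$ that differ by at least $\omega\log d$, exactly along a fixed eigenvector of $M$ with positive eigenvalue. Let $D_t$ be the difference between their values of $u_0+\eta\sum_{s<t}(I-p_sp_s^\top)f(p_s,\rho_s)$. By \eqref{eq:track} and $\eta^2dTL=o(1)$,
\[
\|u_t-u_t'-D_t\|\le2\omega,\qquad|\rho_t-\rho_t'|\le C\omega+o(1)\max_{s\le t}\|D_s\| .
\]
The Jacobian of the field in \eqref{eq:ode} is $(I-pp^\top)\nabla f-(p\cdot f)I-pf^\top$. On the convex part of the ball where $\|p^\pm\|\le r_M$, it differs from $\gamma M$ by at most $\gamma(6\|M\|r_M+3\iota_M)<\gamma\lambda_M/10$. Hence
\[
D_{t+1}=D_t+\eta\gamma\,(MD_t+E_t),\qquad\|E_t\|\le\frac{\lambda_M}{10}\|D_t\|+o(1)\max_{s\le t}\|D_s\|+C\omega .
\]
We claim that $\|D_t^+\|$ increases and that $\|D_t-D_t^+\|\le\|D_t^+\|$. If this holds up to time $t$, then $\|E_t\|\le\lambda_M\|D_t^+\|/5$, and so
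\[
\|D_{t+1}^+\|\ge(1+0.8\,\eta\gamma\lambda_M)\|D_t^+\|,\qquad\|D_{t+1}-D_{t+1}^+\|\le(1+0.2\,\eta\gamma\lambda_M)\|D_t^+\| .
\]
The claim follows by induction. But then by time $T/4$ we have $\|D_t\|\ge\omega\exp(c\log^2d)$, which is impossible, as $u_t$ and $u_t'$ are bounded.

So the starting points of stuck paths meet each line parallel to the eigenvector in a set of diameter at most $\omega\log d$. The vector $u_0$ is distributed as $r$ coordinates of a uniform unit vector. Near the origin, its conditional density on such a line is $O(\sqrt d)$. So the probability of being stuck is $O(\sqrt d\,\omega\log d)=o(1)$, and \eqref{eq:pos} is proved.

\smallskip
$(iv)$ Put $\mu=p\cdot f(p)$. Equation \eqref{eq:ode} gives
\[
\frac d{dt}(1-\|p\|^2)=-2\mu\,(1-\|p\|^2),\qquad\dot p=\mu\,(BF/\mu-p).
\]
While $\mu\ge c$, the point $BF/\mu$ lies in a convex set $\{B\chi:\|\chi\|\le C\}$. So both $1-\|p\|^2$ and the distance from $p$ to that set decay exponentially. We apply this to the last $s/\eta$ steps, for arbitrarily large fixed $s$. It gives $\|p_T\|=1-o(1)$ and $p_T=B\chi+o(1)$. Therefore $q_j=Vp_T+o(1)=PU\chi+o(1)$.
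\end{proof}

\begin{result}\label{res:main}
Assume the leap condition. Let $\beta_1^2<\beta_2<1$, $\delta\in(0,1)$, and $n\ge6r+24\log(2/\delta)$. For all sufficiently large constants $\Gamma$ and $\kappa$, and then all large $d$, Algorithm~\ref{alg} with the settings \eqref{eq:settings} uses $O(d\log^{\kappa+2}d)$ samples and, with probability at least $1-\delta$, ends with $Q=(q_1,\dots,q_n)$ satisfying
\[
\|(I-QQ^\top)U\|\le\delta .
\]
\end{result}

\begin{proof}
By Lemmas~\ref{lem:shape} and~\ref{lem:track}, every draw is tame and every $q_j$ is spread, except with probability $\delta/100+o(1)$. Call a stage \textit{good} if the conclusion of Lemma~\ref{lem:new} holds, or it starts with $\|B\|<\delta$, or an earlier $q_l$ is not spread. By Lemmas~\ref{lem:shape} and~\ref{lem:new}, each stage is good with conditional probability at least $1/3$. By Chernoff's bound, at least $n/6\ge r$ stages are good, except with probability $e^{-n/24}\le\delta/2$.

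Suppose these events occur and yet $\|(I-QQ^\top)U\|>\delta$. Then every stage started with $\|B\|>\delta$. So Lemma~\ref{lem:new} holds at some stages $j_1<\dots<j_r$, with bounded vectors $\chi_1,\dots,\chi_r$. Let $X$ be the matrix with these columns. Each $U\chi_k$ is within $o(1)$ of the span of $q_1,\dots,q_{j_k}$, so
\[
(I-QQ^\top)UX=o(1).
\]
The bounded matrix with entries $q_{j_l}\cdot U\chi_k$ has diagonal $1+o(1)$, and its entries with $l>k$ are $o(1)$. Its determinant is therefore $1+o(1)$. It is the product of a contraction and $X$, so $|\det X|\ge1-o(1)$ and $X^{-1}$ is bounded. But then $(I-QQ^\top)U=o(1)$, a contradiction.
\end{proof}

After that, prediction is a problem in $n$ dimensions. Approximate $\E[y\mid\zeta]$ in mean square by a polynomial in $\zeta$. Since $\zeta-A^\top z$ is Gaussian with covariance at most $\delta^2I$, for small $\delta$ that polynomial is close to one of the same degree in $z$. The features are independent standard normals, so the best such polynomial can be estimated by averaging $y$ times Hermite polynomials in $z$. For any fixed accuracy, the number of extra samples does not depend on $d$.

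\section{Comparing Adam with other learners}

Result~\ref{res:main} matches, up to logarithms, what is known for algorithms designed for this task. Chen and Meka \cite{chenmeka} learned low-rank polynomials by alternately filtering the data and computing principal components, and Chen, Klivans, and Meka \cite{ckm} did the same for ReLU networks. Troiani et al.\ \cite{troiani} described the sequence of directions found by message passing, and Damian et al.\ \cite{leap} gave a spectral method for every leap exponent. The idea of conditioning on the directions already found comes from those papers, whose algorithms explicitly build nonlinear statistics of the label and the known directions. What we add is that Adam builds such statistics unaided, and that they suffice for the entire class.

Gradient methods can also beat the information exponent if they reuse samples \cite{dandi,arnaboldi,lee}, change the loss \cite{joshi}, or update the layers in turn at different rates \cite{tsiolis}. In each case the cause is an implicit transformation of the labels, and we have borrowed that point of view. On Gaussian inputs, those guarantees concern a single hidden direction or a partial overlap with the hidden subspace. The closest result we know is that of Zhang et al.\ \cite{zhang}, who recover several directions by layer-wise gradient descent, under a non-degeneracy assumption that makes them all visible at once. Result~\ref{res:main} needs no such assumption. To our knowledge it is the first guarantee for a gradient-trained network that covers every model with leap exponent at most two.

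Recent analyses have found other advantages of Adam: linear convergence on degenerate polynomials \cite{bai}, faster rates under non-uniform smoothness \cite{vaswani}, and sharper tail bounds \cite{jinliang}. Kim \cite{kim} has shown that a long second-moment memory can slow it down. Those results concern the speed of optimization, whereas ours concerns which features are found. Our mechanism also differs from the one Akrout and Tweed \cite{akrout} had in mind, which was the discarding of obsolete gradients. Here a short memory matters because each sample has a fixed share in its own denominator. That is the source of the bias in Reddi and colleagues' counterexamples, and Result~\ref{res:long} shows that their cure removes the benefit along with the bias.

Our results have limits. The inputs are Gaussian, the batch size is one, and the units are orthonormalized and trained in turn under a random output layer with a small gain. We have not treated the joint training of all layers. The constants come from compactness and are not explicit, and we expect them to grow as $\beta_2\to1$. And Result~\ref{res:long} covers only this network and the stated learning rates, not every way of using SGD.

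\section{Conclusion}

Because its memory is short, Adam can find, one unit at a time and from nearly linearly many samples, all the hidden features of any Gaussian multi-index model that satisfies the leap condition.

\section*{Appendix}

\noindent\textbf{Freezing the weights.} In the proof of Lemma~\ref{lem:track} we used the function
\[
\Phi(g)=\frac{(1-\beta_1)\sum_{k<W}\beta_1^kg_k}{\big((1-\beta_2)\sum_{k<W}\beta_2^kg_k^2\big)^{1/2}+1}.
\]
In the variables $g'_k=((1-\beta_2)\beta_2^k)^{1/2}g_k$ it is $\ell\cdot g'/(\|g'\|+1)$, where $\|\ell\|\le C$ because $\beta_1^2<\beta_2$. (This is the estimate in Lemma~1 of \cite{akrout}.) So $\Phi$ is odd and bounded, and its gradient is bounded and Lipschitz, uniformly in $W$. The same estimate bounds the elements of $\Delta_t$. All gradient elements are at most $L$ w.o.p., so for $t\ge W$ the older gradients and the bias corrections change $\Delta_t$ by less than any power of $1/d$.

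To verify \eqref{eq:freeze}, write each gradient in the window as $\mathsf a_kx_{t-k}+\mathsf b_k$, where $\mathsf a=R/\rho$ and $\mathsf b=-(R/\rho)Qz$. The weights have moved by at most $L\eta\sqrt d$ since time $s$, and each input is independent of the weights it meets. So w.o.p.\ $|\mathsf a_k|$ and $\|\mathsf b_k\|$ are at most $L$, and freezing changes $\mathsf a_k$ and $\mathsf b_k$ by at most $L\eta\sqrt d$.

For a deterministic $\mathsf a\in[-L,L]^W$, put
\[
X(\mathsf a)\triangleq\sum_ie_i\,\Phi\big((\mathsf a_kx_{t-k,i})_{k<W}\big).
\]
Given the past up to time $s$, both $X$ and its partial derivatives are sums of independent symmetric terms with sub-Gaussian norms $O(|e_i|)$. Each therefore exceeds $\log^2d$ in size with probability at most $2\exp(-c\log^4d)$. They are $L\sqrt d$-Lipschitz in $\mathsf a$ w.o.p., and a grid of mesh $1/d$ has $\exp(O(\log^3d))$ points. So w.o.p.\ they are at most $L$ for all $\mathsf a$ at once, including values that depend on the inputs.

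Restoring the $\mathsf b_k$ inside $\Phi$ changes $X$ and its $\mathsf a$-derivatives by at most $L\sum_{k,i}|e_i||\mathsf b_{k,i}|\le L$. This proves the first part of \eqref{eq:freeze}. The gradient with respect to each $\mathsf b_k$ has norm at most $C$. Integrating along the segment from the frozen values of $(\mathsf a,\mathsf b)$ to the true ones proves the second part.

\medskip
\noindent\textbf{The leap condition.} The facts below are known \cite{chenmeka,ckm,leap}, and we include short proofs.

It is enough to have one chain $0=K_0\subset\dots\subset K_m=\R^r$ in which $K_{i+1}$ is spanned by $K_i$ and vectors in the ranges of the two conditional moments at $K_i$. Given a proper subspace $K$, take the last $i$ with $K_i\subseteq K$. If both moments vanished at $K$, then conditioning first on $(y,\zeta_K)$ would put the ranges of both moments at $K_i$ inside $K$, and so $K_{i+1}\subseteq K$. For $y=\zeta_1\,\mathrm{sign}(\zeta_2\zeta_3)$, the chain adds $\zeta_1$ and then $\zeta_2,\zeta_3$.

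Now let $y=\varphi(\zeta)$, where $\varphi$ is not a function of $\zeta_K$ for any proper $K$. Suppose the condition fails at $K$, and let $m=\dim K^\perp$. Taking a trace gives
\begin{equation}\label{eq:trace}
\E\big[\|\zeta'\|^2-m\mid y,\zeta_K\big]=0 .
\end{equation}
If $\varphi$ is a polynomial, then for almost every $\zeta_K$ it is unbounded in $\zeta'$. The event that $|y|$ exceeds $\max_{\|t\|^2\le m}|\varphi(\zeta_K,t)|$ then has positive probability. On that event $\|\zeta'\|^2>m$, which contradicts \eqref{eq:trace}.

If $\varphi$ is a bias-free ReLU network, it is continuous and positively homogeneous. By \eqref{eq:trace} and continuity, $\E[(\|\zeta'\|^2-m)H(\varphi(u,\zeta'))]=0$ for every $u\in K$ and every bounded continuous $H$. So for $t>0$,
\[
\frac d{dt}\,\E H\big(\varphi(u,t\zeta')\big)=\frac1t\,\E\big[(\|\zeta'\|^2-m)\,H\big(t\varphi(u/t,\zeta')\big)\big]=0 .
\]
Letting $t\to0$ shows that $\varphi(u,\zeta')=\varphi(u,0)$ almost surely. So $\varphi$ is a function of $\zeta_K$, again a contradiction.

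\end{document}
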